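# Exact Residual Exponents for Variable Metric Three Operator Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable metric three operator splitting (VMTOS), due to Suh and Isaac, minimizes a sum of three convex functions, one of them smooth. Its metric may change by a factor $1+\rho/(k(1+\log k))$ in iteration $k$ and is also rescaled by backtracking. Suh and Isaac bound the best of the first $k$ saddle-point residuals by $O((\log k)^{2\rho}/\sqrt k)$. We find the exact worst-case order for every $\rho>0$, where the worst case is taken, for each $k$, over normalized problems of all dimensions. For arbitrary admissible metrics it is $(\log k)^{2\rho}/\sqrt k$, so their bound cannot be improved. For their diagonal Barzilai–Borwein rule, with a positive regularization constant, it is $(\log k)^{3\rho/2}/\sqrt k$. For runs that never backtrack it is $(\log k)^{\rho}/\sqrt k$. We also determine how much faster the metric may change. With factors $1+\rho/k$ and arbitrary admissible metrics, the worst case tends to zero if and only if $\rho\le 1/4$, and in that range it equals $k^{2\rho-1/2+o(1)}$. All lower bounds use diagonal metrics.

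## 1 Introduction

Let $f,g,h$ be convex functions on $\mathbb R^n$, with $f$ smooth, and consider

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)+g(x)+h(x).\tag{1}$$

Three operator splitting (Davis and Yin, 2017) solves (1) with one gradient and two proximal evaluations per iteration. Pedregosa and Gidel (2018) added a backtracking search for the step size. Suh and Isaac (2026) replaced the step size by a positive definite matrix, which gives Algorithm 1. Its notation is defined in Section 2.

> **Algorithm 1 (VMTOS).** Given $z_0,u_0$, $\widehat M_0\succ0$, $\sigma\in(0,1)$, $\tau>1$ and a *schedule* $d_1,d_2,\ldots\ge1$, repeat for $k=0,1,\ldots$:
>
> 1. Try $M_k=\widehat M_k,\ \tau\widehat M_k,\ \tau^2\widehat M_k,\ldots$ until $x_{k+1}=\operatorname{prox}_{M_k,g}\big(z_k-M_k^{-1}(u_k+\nabla f(z_k))\big)$ passes the test
> $$2E_f(x_{k+1},z_k)\le\sigma\|x_{k+1}-z_k\|_{M_k}^2 .$$
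> 2. Set $z_{k+1}=\operatorname{prox}_{M_k,h}(x_{k+1}+M_k^{-1}u_k)$ and $u_{k+1}=u_k+M_k(x_{k+1}-z_{k+1})$.
> 3. Propose any $\widehat M_{k+1}$ with $d_{k+1}^{-1}M_k\preceq\widehat M_{k+1}\preceq d_{k+1}M_k$. Such proposals are called *admissible*.

Suh and Isaac use the logarithmic schedule

$$d_k=1+\frac{\rho}{k(1+\log k)},\tag{2}$$

whose increments are not summable. They prove that the best of the first $k$ residuals is $O((\log k)^{2\rho}/\sqrt k)$. Their experiments take $\rho=10$, for which the extra factor is $(\log k)^{20}$. We ask whether this factor is real, whether their practical metric rule incurs it, and how much larger $d_k$ may be.

### 1.1 Our contribution

Put $D_0=1$ and $D_j=d_1\cdots d_j$. The table gives our results for the best residual divided by the initial distance to a saddle point, up to constant factors. The worst case is over problems of all dimensions with $\nabla f$ 4-Lipschitz and $\widehat M_0=I$.

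| Runs | Upper bound, any schedule | Exact order, schedule (2) | With $d_k=1+\rho/k$, tends to zero |
|---|---|---|---|
| no backtracking | $(\sum_{j\le k}D_j^{-2})^{-1/2}$ | $(\log k)^{\rho}/\sqrt k$ | if and only if $\rho\le1/2$ |
| Barzilai–Borwein (BB) rule | $(\sum_{j\le k}D_j^{-3})^{-1/2}$ | $(\log k)^{3\rho/2}/\sqrt k$ | if $\rho\le1/3$ |
| all admissible metrics | $(\sum_{j\le k}D_j^{-4})^{-1/2}$ | $(\log k)^{2\rho}/\sqrt k$ | if and only if $\rho\le1/4$ |

The last row shows that backtracking doubles the exponent (Theorems 3.5 and 3.6). One diagonal entry falls by a factor $D$ while another rises by $D$. The small entry then fails the test, and backtracking multiplies every entry by about $D$, so the large entry reaches $D^2$.

The BB rule never raises an entry above the Lipschitz constant, which improves the bound of Suh and Isaac (Proposition 4.1). The gain is only $\sqrt D$, because a falling entry magnifies the weight of a dual variable, and that variable can carry the primal iterate a distance $\sqrt D$ from the solution. Theorem 4.2 realizes this with the BB rule itself, using the regularization weights of their experiments.

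The hard problem depends on $k$. In the last two rows its dimension also grows with $k$.

### 1.2 Related work

The closest work is Suh and Isaac (2026). Our upper bounds reweight their one-step inequalities. Summable metric changes, as assumed by Combettes and Vũ (2014) and Gonçalves et al. (2018), keep $D_k$ bounded. The diagonal BB update is due to Park et al. (2020). Kunstner et al. (2023) backtrack coordinate by coordinate, and Zhang et al. (2026) and Suzuki and Ono (2026) learn metrics for splitting methods. We know of no earlier residual lower bound that accounts for both metric changes and backtracking.

Our examples borrow three ideas. The first is Douglas–Rachford splitting on two lines (Bauschke et al., 2014). Davis and Yin (2016) used direct sums of such pairs to show that the exponent $1/2$ is optimal for a fixed step size. The second is a chain function that activates one coordinate per iteration, as in Nesterov (2004). The third is the use of subharmonicity to bound a matrix product from below, due to Herman (1983).

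## 2 Background, notation, and assumptions

**Notation.** We write $\|v\|_M^2=\langle Mv,v\rangle$ and

$$\operatorname{prox}_{M,\varphi}(y)=\operatorname*{arg\,min}_x\ \varphi(x)+\tfrac12\|x-y\|_M^2,\qquad E_f(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle .$$

The indicator function of a set is $\iota\{\cdot\}$. Positive constants $c,C$ may depend on $\sigma$, $\tau$, the schedule and a parameter $\epsilon$, but not on $k$ or the problem. The relation $\asymp$ is equality up to such constants. Under schedule (2), $D_k\asymp(\log k)^\rho$ for $k\ge2$.

**The Lagrangian and the residual.** Let $\mathcal L(x,u)=f(x)+g(x)+\langle u,x\rangle-h^*(u)$. The residual $r_j$ of the $j$th iterate is defined by

$$r_j^2=\operatorname{dist}\big(0,\nabla f(x_j)+\partial g(x_j)+u_j\big)^2+\operatorname{dist}\big(x_j,\partial h^*(u_j)\big)^2 .$$

**Assumptions.** We keep the four assumptions of Suh and Isaac:

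- (A1) $f,g,h$ are closed, proper and convex.
- (A2) $\nabla f$ is $L$-Lipschitz.
- (A3) $\mathcal L$ has a saddle point.
- (A4) $u_0\in\partial h(z_0)$.

We normalize $L=4$ and $\widehat M_0=I$. For other values, only the constants in our upper bounds change.

**The worst-case residual.** Let $\mathrm{dist}_0^2$ be the minimum of $\|z_0-x^\star\|_{M_0}^2+\|u_0-u^\star\|_{M_0^{-1}}^2$ over saddle points $(x^\star,u^\star)$. For a given schedule, define

$$R_k=\sup\ \frac{\min_{1\le j\le k+1}r_j}{\mathrm{dist}_0}.$$

The supremum is over all dimensions, problems, starting points with $\mathrm{dist}_0>0$, and admissible proposals. We write $R_k^0$ when it is restricted to runs that never backtrack, and $R_k^{\rm BB}$ when the proposals follow the rule of Section 4.

**Two one-step inequalities.** Put $\Delta_j=\|x_{j+1}-z_j\|_{M_j}$. Under (A1)–(A4), Suh and Isaac (2026, Corollary 3.4 and the proof of Lemma A.2) show that for every saddle point

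$$\|z_{j+1}-x^\star\|_{M_j}^2+\|u_{j+1}-u^\star\|_{M_j^{-1}}^2\le\|z_j-x^\star\|_{M_j}^2+\|u_j-u^\star\|_{M_j^{-1}}^2-(1-\sigma)\Delta_j^2,\tag{3}$$

$$r_{j+1}^2\le\big(2\|M_j\|+(1+2L^2)\|M_j^{-1}\|\big)\Delta_j^2 .\tag{4}$$

Each concerns a single iteration, so both hold for every schedule.

## 3 Convergence

**Upper bounds for any schedule.**

**Theorem 3.1.** *For every schedule and every $k$,*

$$R_k\le C\Big(\sum_{j=0}^kD_j^{-4}\Big)^{-1/2},\qquad R_k^0\le C\Big(\sum_{j=0}^kD_j^{-2}\Big)^{-1/2}.$$

*Proof.* See Appendix A.1. ∎

**Oscillators.** An *oscillator of slope $\lambda>0$* is a pair of coordinates $(v,v')$ on which $f=0$, $g=\iota\{v'=\lambda v\}$ and $h=\iota\{v'=0\}$. Its state is $z=(\zeta,0)$, $u=(0,\eta)$. Under the metric $\operatorname{diag}(m,m')$, the optimality conditions of the two proximal steps give

$$x^+=(\zeta^+,\lambda\zeta^+),\qquad\zeta^+=\zeta-\lambda\eta^+/m,\qquad\eta^+=\eta+m'\lambda\zeta^+ .$$

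With $w=\sqrt m\,\zeta+\mathrm i\eta/\sqrt{m'}$ and $\gamma=\sqrt{m'/m}$, this reads

$$w^+=\frac{w}{1-\mathrm i\lambda\gamma},\qquad\|x^+-z\|_M^2=\frac{\lambda^2\gamma^2}{1+\lambda^2\gamma^2}\,|w|^2 .\tag{5}$$

The oscillator contributes to the squared residual the amount

$$\frac{\lambda^2}{1+\lambda^2}(\eta^+)^2+\lambda^2(\zeta^+)^2 .\tag{6}$$

**Proposition 3.2.** *For every schedule, $R_k^0\asymp(\sum_{j=0}^kD_j^{-2})^{-1/2}$.*

*Proof.* Take one oscillator of slope $\lambda=(\sum_{j\le k}D_j^{-2})^{-1/2}\le1$, started at $(\zeta,\eta)=(1,0)$, with $M_j=\operatorname{diag}(D_j,1/D_j)$. Since $f=0$, there is no backtracking. By (5), iteration $j$ divides $\zeta^2+\eta^2$ by $1+\lambda^2/D_j^2$. Thus $\zeta^2+\eta^2\ge1/e$ throughout, and (6) gives $r_j^2\ge\lambda^2/(2e)$. Theorem 3.1 is the matching upper bound. ∎

**Banks of oscillators.** After backtracking, the large part of (6) is the $\eta$ term, and $\eta$ repeatedly changes sign. To keep every residual large we use many slopes at once.

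A *bank* of base slope $\theta$, amplitude $Z$ and size $Q$ consists of $Q$ oscillators with slopes $\lambda_i=\theta(1+i/Q)$, $1\le i\le Q$. Each starts at $(ZQ^{-1/2},0)$, and all use the same metrics $\operatorname{diag}(m_j,m_j')$. Put $\gamma_j=\sqrt{m_j'/m_j}$ and

$$\alpha_j=\sqrt{\frac{m_j}{m_{j-1}}},\quad\beta_j=\sqrt{\frac{m'_{j-1}}{m_j'}},\quad S_j=\frac{\operatorname{diag}(\alpha_j,\beta_j)}{\max\{\alpha_j,\beta_j\}},\quad\Pi_j=\sqrt{m_0}\prod_{i\le j}\max\{\alpha_i,\beta_i\},$$

with $\alpha_0=\beta_0=1$. Starting from $(\phi_{-1},\psi_{-1})=(1,0)$, define

$$\binom{\phi_j}{\psi_j}=\frac1{1+\theta\gamma_j}\begin{pmatrix}1&\theta\gamma_j\\ \theta\gamma_j&1\end{pmatrix}S_j\binom{\phi_{j-1}}{\psi_{j-1}}.\tag{7}$$

**Lemma 3.3.** *Fix positive sequences $m_j,m_j'$, and let $\theta\le1$ and $\theta^2\sum_{j\le J}\gamma_j^2\le1$. For all sufficiently large $Q$ and every $j\le J$,*

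$$\sum_{i=1}^Q\eta_{i,j+1}^2\ge\frac{Z^2m_j'\,\Pi_j^2\,\psi_j^{10}}{3e^4}.$$

*The bank contributes at least $\theta^2/2$ times this sum to $r_{j+1}^2$.*

*Proof.* See Appendix A.2. ∎

We call the normalized symmetric matrix in (7) a *mixing step*. It preserves $\phi+\psi$ and sends the ratio $s=\psi/\phi$ to $(s+\theta\gamma_j)/(1+\theta\gamma_j s)$. Since $\theta\gamma_j\le1$, it moves $s$ toward $1$ without passing it. If $s\le1/2$, it raises $s$ by at least $\theta\gamma_j/2$.

**Corollary 3.4.** *In Lemma 3.3, let $m_j=m_j'$ be nonincreasing with $m_0/m_J\le\Theta$. Then $\sum_i\eta_{i,j+1}^2\ge c_\Theta Z^2m_0^2$ for $1/\theta\le j\le J$, where $c_\Theta>0$ depends only on $\Theta$.*

*Proof.* Here $m_j'\Pi_j^2=m_0^2$, $\gamma_j=1$ and $S_j=\operatorname{diag}(m_j/m_{j-1},1)$. So $\phi_j+\psi_j\ge1/\Theta$, and $S_j$ never lowers $\psi/\phi$. That ratio is at least $1/2$ once $j\ge1/\theta$, which gives $\psi_j\ge1/(3\Theta)$. ∎

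**The exact order for the logarithmic schedule.**

**Theorem 3.5.** *Under schedule (2) with $\rho>0$, we have $R_k\asymp(\log k)^{2\rho}/\sqrt k$ as $k\to\infty$. The lower bound is attained with diagonal metrics.*

*Proof.* See Appendix A.3. ∎

**Faster schedules.** The example for Theorem 3.5 backtracks in a single early iteration. Faster schedules require backtracking throughout the run. The next theorem shows that the power $4$ in Theorem 3.1 is still correct.

**Theorem 3.6.** *Suppose $\sum_j(d_j-1)=\infty$ and $\limsup_j j(d_j-1)<1/2$. For every $\epsilon\in(0,1)$ and every $k$,*

$$R_k\ge c\Big(\sum_{j=0}^kD_j^{-4+\epsilon}\Big)^{-1/2}.$$

*The lower bound is attained by a rule that always multiplies certain diagonal entries by $d_j$ and divides the others by $d_j$.*

*Proof.* See Appendix A.4. ∎

**Corollary 3.7.** *Let $d_k=1+\rho/k$ with $\rho>0$.*

1. *If $\rho\le1/4$, then $R_k\to0$ and $R_k=k^{2\rho-1/2+o(1)}$.*
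2. *If $\rho>1/4$, then $\inf_kR_k>0$.*
3. *$R_k^0\to0$ if and only if $\rho\le1/2$.*

*Proof.* We have $D_j\asymp(j+1)^\rho$. Theorems 3.1 and 3.6 give the first two claims for $\rho<1/2$. Proposals admissible for $\rho=1/3$ remain admissible for larger $\rho$, which completes the second. The third follows from Proposition 3.2. ∎

## 4 Barzilai–Borwein metric selection

Let $M_k=\operatorname{diag}(m_k^1,\ldots,m_k^n)$, $s_k=z_{k+1}-z_k$ and $y_k=\nabla f(z_{k+1})-\nabla f(z_k)$. The practical rule of Suh and Isaac computes

$$a_k=\frac{\langle s_k,y_k\rangle}{\|s_k\|^2},\qquad b_k=\frac{\|y_k\|^2}{\langle s_k,y_k\rangle},\qquad p_k^i=\frac{s_k^iy_k^i+\omega_km_k^i}{(s_k^i)^2+\omega_k},$$

and proposes

$$\widehat m_{k+1}^i=\operatorname{clip}_{[m_k^i/d_{k+1},\,d_{k+1}m_k^i]}\big(\operatorname{clip}_{[a_k,b_k]}(p_k^i)\big),\tag{8}$$

where $\operatorname{clip}$ is projection onto an interval. As in their experiments, $\omega_k=\|s_k\|^2/n+\varepsilon_{\min}$ with a fixed $\varepsilon_{\min}>0$. If $\langle s_k,y_k\rangle=0$, we reuse the last valid interval, initially $[1,1]$. This case does not occur in our lower bound.

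**Proposition 4.1.** *For every schedule, $R_k^{\rm BB}\le C(\sum_{j=0}^kD_j^{-3})^{-1/2}$. In particular, $R_k^{\rm BB}\to0$ when $d_k=1+\rho/k$ with $\rho\le1/3$.*

*Proof.* See Appendix A.1. ∎

**Theorem 4.2.** *Under schedule (2) with $\rho>0$, and for every $\varepsilon_{\min}>0$, we have $R_k^{\rm BB}\asymp(\log k)^{3\rho/2}/\sqrt k$ as $k\to\infty$.*

*Proof.* See Appendix A.5. ∎

## 5 Conclusion

Over normalized problems of all dimensions, the worst-case residual of VMTOS under the logarithmic schedule has logarithmic exponent $\rho$ without backtracking, $3\rho/2$ for the BB rule, and $2\rho$ in general. The schedule can be enlarged to $1+1/(4k)$, and the constant $1/4$ cannot be increased for arbitrary admissible metrics. We have not determined whether $1/3$ is the exact threshold for the BB rule, or whether the last two exponents are attained in a fixed dimension.

## A Proofs

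### A.1 Proof of Theorem 3.1 and Proposition 4.1 (upper bounds)

Let $B_j$ be the product of the backtracking factors in iterations $1,\ldots,j$, with $B_0=1$. A rejected trial has smallest eigenvalue below $L/\sigma$, so $I\preceq M_0\preceq CI$. Admissibility gives

$$(B_j/D_j)M_0\preceq M_j\preceq B_jD_jM_0 .$$

If the last backtracking among iterations $1,\ldots,j$ occurs in iteration $i$, then $B_i/D_i\le\lambda_{\min}(M_i)<\tau L/\sigma$. Hence

$$B_j\le CD_j,\qquad\|M_j^{-1}\|\le D_j,\qquad\|M_j\|\le CB_jD_j .\tag{9}$$

Let $\Phi_j=\|z_j-x^\star\|_{M_j}^2+\|u_j-u^\star\|_{M_j^{-1}}^2$ for a saddle point attaining $\mathrm{dist}_0$. Passing from $M_j$ to $M_{j+1}$ multiplies each squared norm by at most $d_{j+1}B_{j+1}/B_j$. So (3) gives

$$\frac{\Phi_{j+1}}{D_{j+1}B_{j+1}}\le\frac{\Phi_j-(1-\sigma)\Delta_j^2}{D_jB_j},\qquad\text{and therefore}\qquad\sum_j\frac{\Delta_j^2}{D_jB_j}\le\frac{\mathrm{dist}_0^2}{1-\sigma}.$$

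By (4) and (9), $\sum_jr_{j+1}^2/D_j^4\le C\,\mathrm{dist}_0^2$. Without backtracking $B_j=1$, and the power $4$ becomes $2$.

For the BB rule, cocoercivity of $\nabla f$ gives $b_j\le L$. By (8), $\widehat m_{j+1}^i\le\max\{m_j^i,L\}$. Hence $\|M_j\|\le CB_j\le CD_j$, and the power is $3$. In each case, replacing every $r_{j+1}$ by the minimum proves the bound. ∎

### A.2 Proof of Lemma 3.3 (banks of oscillators)

Fix $j\le J$. Let $U(\lambda)$ be the second component of

$$\begin{pmatrix}1&-\lambda\gamma_j\\ \lambda\gamma_j&1\end{pmatrix}S_j\cdots\begin{pmatrix}1&-\lambda\gamma_0\\ \lambda\gamma_0&1\end{pmatrix}S_0\binom10 .$$

It is an odd polynomial, and (7) gives $|U(\mathrm i\theta)|=\psi_j\prod_{i\le j}(1+\theta\gamma_i)>0$. For real $\lambda$, put

$$F(\lambda)=|U(\lambda)|\Big/\prod_{i\le j}|1+\mathrm i\lambda\gamma_i| .$$

Taking norms of the matrices shows $F\le1$. By (5), an oscillator of slope $\lambda\in[\theta,2\theta]$ started at $(1,0)$ has

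$$\eta_{j+1}^2=\frac{m_j'\Pi_j^2F(\lambda)^2}{\prod_{i\le j}(1+\lambda^2\gamma_i^2)}\ge e^{-4}m_j'\Pi_j^2F(\lambda)^2 .\tag{10}$$

Let $P$ be the probability measure with density $\theta/(\pi(\theta^2+\lambda^2))$. By the Poisson formula, $\int\log|\lambda-a|\,dP=\log|\mathrm i\theta-a|$ when $\operatorname{Im}a\le0$. When $\operatorname{Im}a>0$, the integral is $\log|\mathrm i\theta-\bar a|\ge\log|\mathrm i\theta-a|$. Factoring $U$, we obtain

$$\int\log|U|\,dP\ge\log|U(\mathrm i\theta)|,\qquad\int\log|1+\mathrm i\lambda\gamma_i|\,dP=\log(1+\theta\gamma_i).$$

Thus $\int\log F\,dP\ge\log\psi_j$.

The set $\{\theta\le|\lambda|\le2\theta\}$ has measure $\frac2\pi(\arctan2-\frac\pi4)>\frac15$. Since $\log F\le0$, the conditional mean of $\log F$ on this set is at least $5\log\psi_j$. By Jensen's inequality, the conditional mean of $F^2$ is at least $\psi_j^{10}$.

The function $F$ is even, and the density of $P$ varies by a factor $5/2$ on $[\theta,2\theta]$. So the uniform mean of $F^2$ on $[\theta,2\theta]$ is at least $\frac25\psi_j^{10}$. For large $Q$, the Riemann sums are at least $\frac13\psi_j^{10}$ for all $j\le J$. Now apply (10). The last claim follows from (6). ∎

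### A.3 Proof of Theorem 3.5 (the exponent $2\rho$)

The upper bound is Theorem 3.1. For the lower bound, let $k$ be large and set

$$N=\lfloor k^{1/10}\rfloor,\quad D=D_N,\quad\delta=\frac1{ND},\quad\ell=\lfloor\log_\tau(D/\sigma)\rfloor,\quad\kappa=\frac{\sigma\tau^\ell}D,\quad\theta=(k+1)^{-1/2}.$$

Then $\kappa\in(1/\tau,1]$ and $D\asymp D_k\asymp\tau^\ell\asymp(\log k)^\rho$.

**The problem.** It is the direct sum of three blocks:

- a coordinate $t$ with $f=\frac\kappa2(-t)_+^2$, $g=\delta t+\iota\{t\ge-\sigma\delta\}$ and $h=0$, started at $t_0=\delta\sum_{j<N}D_j\le1$ with zero dual variable;
- a bank of base slope $\theta$ and amplitude $1$;
- a *fast oscillator* of slope $k^{-3/10}$, started at $(1,0)$.

There is a saddle point with $t=-\sigma\delta$ and all other variables zero. Proposals $1,\ldots,N$ divide the entry of $t$ by $d_j$ and multiply all other entries by $d_j$. Later proposals leave the metric unchanged.

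**The fast oscillator.** This estimate holds for any admissible diagonal metrics. By (9), all entries and the total distortion $D_jB_j$ lie between $k^{-o(1)}$ and $k^{o(1)}$. By (5), the fast oscillator contributes at most $k^{-3/5+o(1)}$ to $\|x^+-z\|_M^2$ in every trial. For $j\le k^{11/20}$ the sum of its terms $\lambda^2\gamma_j^2$ is $o(1)$, so $\zeta^2+\eta^2\ge k^{-o(1)}$. By (6),

$$r_{j+1}\ge k^{-3/10-o(1)}\qquad(j\le k^{11/20}).\tag{11}$$

**Iterations $j<N$.** We have $t_{j+1}=t_j-\delta D_j\ge0$. So $E_f=0$, there is no backtracking, $t_N=0$, and $\mathrm{dist}_0\le2$.

For an oscillator in the bank, each step moves $\sqrt Q(\zeta+\mathrm i\eta/m)$ by at most $2\theta$. Increasing $m$ only shrinks its imaginary part. So this number is $1+O(N\theta)$ on entering any trial of iteration $N$.

**Iteration $N$.** Trial $i\le\ell$ gives $t$ the entry $\tau^i/D\le1/\sigma$, and therefore moves $t$ to $-\sigma\delta$. The test reads

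$$(\kappa-\sigma\tau^i/D)\,\sigma^2\delta^2\le\sigma V,\tag{12}$$

where $V\le k^{-3/5+o(1)}$ comes from the oscillators. For $i<\ell$ the left side is at least $c\delta^2=k^{-1/5-o(1)}$, so the trial is rejected. For $i=\ell$ it is zero, so the trial is accepted. Since $\delta\ge\kappa\sigma\delta$, the coordinate $t$ never moves again, and there is no further backtracking.

**The later residuals.** From iteration $N$ on, the bank has the scalar metric $m=\tau^\ell D\asymp D^2$. Apply Corollary 3.4 from that iteration. The error in the starting state changes the vector $(\eta_i)$ by $O(N\theta m)=o(m)$. Hence $r_{j+1}\ge c\theta D^2$ for $N+1/\theta\le j\le k$. Inequality (11) covers the remaining $j$. ∎

### A.4 Proof of Theorem 3.6 (faster schedules)

The hypothesis gives $\bar\rho<1/2$ such that

$$D_j/D_i\le C\big((j+1)/(i+1)\big)^{\bar\rho}\qquad(i\le j).\tag{13}$$

Fix a power $\Lambda$ of $\tau$ with $\Lambda\ge\max\{2^{10/\epsilon},\sup_jd_j\}$. Let $\Gamma\ge2\Lambda$ be a constant chosen below. We prescribe the total backtracking factors

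$$B_j=\Lambda^{n_j},\qquad n_j=\max\{0,\lfloor\log_\Lambda(D_j/\Gamma)\rfloor\}.$$

Then $n_0=0$ and $n_j-n_{j-1}\in\{0,1\}$. Call $j$ a *jump* if $n_j>n_{j-1}$. The quantity $G_j=D_j/B_j$ satisfies $\min\{D_j,\Gamma\}\le G_j\le\Gamma\Lambda$, and $G_j\ge\Gamma$ at jumps.

The rule multiplies the first entry of each oscillator by $d_j$ and divides every other entry by $d_j$. If backtracking occurs as prescribed, the accepted entries are $m_j=B_jD_j$ and $m_j'=1/G_j$ respectively, and $\gamma_j=1/D_j$. We first bound the residuals under these metrics, and then force the prescribed backtracking.

**Step 1: the residuals.** Consider the windows $W_l=\{j:2^l\le j+1<2^{l+1}\}$ that meet $[0,k]$. Put

$$\Sigma_l=\sum_{j\in W_l}D_j^{-4+\epsilon},\qquad\Sigma=\sum_l\Sigma_l\le2\sum_{j\le k}D_j^{-4+\epsilon}.$$

For each window take a bank of amplitude $Z_l=\sqrt{\Sigma_l/\Sigma}$ and base slope $\theta_l=(\sum_{j\le\max W_l}D_j^{-2})^{-1/2}$. Make it large enough for Lemma 3.3 with $J=\max W_l$. For $j\in W_l$, (13) gives

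$$\theta_l^2\ge\frac{cD_j^2}{j+1},\qquad Z_l^2\ge\frac{c(j+1)D_j^{-4+\epsilon}}\Sigma .$$

Also $m_j'\Pi_j^2=B_j^2\ge cD_j^2$.

In (7), $S_i=\operatorname{diag}(1,1/\Lambda)$ at jumps and $S_i=I$ otherwise. Thus $\psi\le\phi$ always, and a jump at most halves $\phi+\psi$. So $\phi_j+\psi_j\ge2^{-n_j}$.

By (13), the interval $[j/2,j]$ contains a bounded number of jumps. The sum of $\theta_l\gamma_i$ over this interval is at least $c$. Hence some run of mixing steps in it, uninterrupted by jumps, raises $\psi/\phi$ to at least a positive constant. The remaining jumps lower this ratio by a bounded factor.

Therefore $\psi_j^{10}\ge c\,2^{-10n_j}\ge cD_j^{-\epsilon}$. Lemma 3.3 now gives

$$r_{j+1}^2\ge c\cdot\frac{D_j^2}{j+1}\cdot\frac{(j+1)D_j^{-4+\epsilon}}\Sigma\cdot D_j^2\cdot D_j^{-\epsilon}=\frac c\Sigma\qquad(0\le j\le k).$$

**Step 2: blocks that force backtracking.** Let $V_j>0$ be the contribution of all banks to $\|x_{j+1}-z_j\|_{M_j}^2$ under the prescribed metrics. By (5), $V_0\le1$ and $V_{j+1}\le\Lambda^2V_j$. In each earlier trial of iteration $j$, the banks contribute at most $\Lambda V_j$.

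For each jump $T\le k$, define positive numbers $A_0,\ldots,A_{T+1}$ by

$$A_{T+1}^2=\frac{\Lambda V_T}{(\tau-1)^2},\qquad A_{j+1}=G_jA_j .$$

Add a block $\xi\in\mathbb R^{T+2}$, called a *chain*, with $g=\iota\{\xi\ge0\}$, $h=0$ and

$$f(\xi)=\tfrac12\sum_{j=0}^T(\xi_j-\xi_{j+1})_+^2+\tfrac12(\xi_{T+1}-A_{T+1})_+^2 .$$

Its gradient is 4-Lipschitz. Start the chain at $A_0\mathbf e_0$ with zero dual variable.

Suppose a chain is at $z=A_j\mathbf e_j$ with $j\le T$, and the trial entry is $m\le1$. Its gradient is $A_j(\mathbf e_j-\mathbf e_{j+1})$, so the trial point is $x=A'\mathbf e_{j+1}$ with $A'=A_j/m$. For the prescribed entry, $A'=A_{j+1}$. Once at $A_{T+1}\mathbf e_{T+1}$, the chain stays there.

On this block,

$$2E_f(x,z)=2f(x)+A_j^2+2A_jA',\qquad\|x-z\|_M^2\le A_j^2+A_jA' .$$

So the *excess* $X=2E_f(x,z)-\sigma\|x-z\|_M^2$ of the chain satisfies

$$2f(x)\le X\le2f(x)+3A_jA' .\tag{14}$$

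Here $2f(x)=(A')^2$ if $j<T$, and $2f(x)=(A'-A_{T+1})_+^2$ if $j=T$. A trial passes exactly when the total excess of the chains is at most $\sigma$ times the contribution of the banks.

**Step 3: backtracking occurs as prescribed.** Assume this holds before iteration $j$.

If $j=T$ is a jump, every trial before the prescribed one has $A'\ge\tau A_{T+1}$ in chain $T$. By (14), that chain has $X\ge\Lambda V_T$, and all other excesses are nonnegative. So these trials are rejected.

In the prescribed trial, a chain with $T=j$ has $X\le3A_{T+1}^2/G_T\le C'V_j/\Gamma$. Here and below $C'$ does not depend on $\Gamma$. A chain with $T>j$ has

$$X\le4A_{j+1}^2\le\frac{4\Lambda V_j}{(\tau-1)^2}\prod_{i=j+1}^T\frac{\Lambda^2}{G_i^2}\le\frac{C'\,2^{j-T}}{\Gamma^2}\,V_j .\tag{15}$$

For the last inequality, the factor with $i=T$ is at most $\Lambda^2/\Gamma^2$. Every other factor is at most $\frac12\max\{1,2\Lambda^2/D_i^2\}$, and the product of these maxima is finite because $D_i\to\infty$.

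The jumps are distinct, so the total excess is at most $C'V_j/\Gamma$. Choose $\Gamma$ so that the sum of these bounds is at most $\sigma V_j$. The prescribed trial is then accepted, which completes the induction.

Finally, the origin is a saddle point. By (15) at $j=0$, the squared starting amplitudes of the chains sum to at most $V_0\le1$. Hence $\mathrm{dist}_0^2\le2$, and Step 1 proves the theorem. ∎

### A.5 Proof of Theorem 4.2 (the exponent $3\rho/2$)

The upper bound is Proposition 4.1. For the lower bound, keep $N,D,\delta,\ell,\kappa,\theta$ from Appendix A.3. Let $\Theta\ge1$ be a constant with $D_k\le\Theta D$, and put

$$\chi=1/k,\qquad K=\sqrt{8\Theta D},\qquad\nu=\frac{2D}{KN}.$$

Replace each function $\varphi$ of a problem by $S^2\varphi(\cdot/S)$ and multiply the starting point by $S$. This preserves $L$, and up to scale it has the same effect on the run as replacing $\varepsilon_{\min}$ by $\varepsilon_{\min}/S^2$. So we may take $\varepsilon_{\min}$ as small as we like.

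We choose $k$ large, then $\varepsilon_{\min}$ small, then $Q$ large. Constants in $O(1/Q)$ may depend on $k$ and $\varepsilon_{\min}$.

**The problem.** The variables are:

- two coordinates $x^1,x^2$, written as $t=(x^1+x^2)/\sqrt2$ and $t'=(x^1-x^2)/\sqrt2$;
- two coordinates $q,q'$;
- the fast oscillator of Appendix A.3;
- $Q$ oscillators $(v_i,v_i')$ with slopes $\lambda_i=\theta(1+i/Q)$.

Put $\bar v=Q^{-1/2}\sum_iv_i$. To the indicator functions of the oscillators we add

$$\begin{aligned}
f&=\tfrac12(\chi t+q)^2+\tfrac12\chi^2(q')^2+\tfrac12(\kappa-\chi^2)(-t)_+^2,\\
g&=\delta t+\iota\{t\ge-\sigma\delta,\ \ q=0,\ \ t'+\nu(K+\bar v)\ge0\},\\
h&=\iota\{t'=0\}.
\end{aligned}$$

The gradient of $f$ is 4-Lipschitz. Let $\mu$ be the dual variable of $t'$. Start with $\mu_0=1$, $q'=1$, the fast oscillator at $(1,0)$, and $t_0$ determined by

$$t_{j+1}=t_j-D_j(\delta+\chi^2t_j)\quad(j<N),\qquad t_N=0 .\tag{16}$$

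All other variables start at zero. Then $0\le t_j\le2$ and (A4) holds. There is a saddle point with $t=-\sigma\delta$ and all other variables zero. Step 1 shows that $M_0=I$, so $\mathrm{dist}_0\le3$.

Every $z_j$ has $t'=q=0$. By symmetry of (8), the entries of $x^1$ and $x^2$ stay equal, so the metric is scalar in the $(t,t')$ plane. All entries are at least $1/D_k>\chi^2/\sigma$. Hence $q'$ satisfies its own part of the test and moves in every iteration, which gives $\langle s_j,y_j\rangle>0$.

**Step 1: iterations $j<N$.** Write $\hat\zeta_i=\sqrt Q\,\zeta_i$ and $\hat\eta_i=\sqrt Q\,\eta_i$ for the $Q$ oscillators. We show by induction that there is no backtracking and that:

- the $(t,t')$ entry is $1/D_j$;
- the entries of $v_i'$ are $1$;
- the entries $m_i$ of $v_i$ lie in $[1-O(1/Q),1]$;
- $|\hat\zeta_i|\le K/2$ and $0\le\mu\le1$.

Given this at iteration $j$, the coordinate $t$ follows (16). The test holds because $\chi^2\le\sigma/D$. The multiplier of the inequality containing $\bar v$ equals $\mu^+$, and the optimality conditions are

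$$\mu^+=\Big(\mu-\frac{\nu(K+\bar v^+)}{D_j}\Big)_+,\qquad m_i(\hat\zeta_i^+-\hat\zeta_i)=\nu\mu^+-\lambda_i\hat\eta_i^+,\qquad\hat\eta_i^+=\hat\eta_i+\lambda_i\hat\zeta_i^+,\tag{17}$$

where $\bar v^+$ is the mean of the $\hat\zeta_i^+$.

The induction hypothesis gives $|\hat\eta_i|\le N\theta K=o(1)$. Since $\mu^+\ge0$, (17) implies $\hat\zeta_i^+>-K$. Hence $\mu^+\le\mu$, and then also $\hat\zeta_i^+<K$. The terms $\lambda_i\hat\eta_i^+$ sum to $O(N^2\theta^2K)=o(1)$ over these iterations. Thus

$$\hat\zeta_{i,j+1}=\nu\sum_{l=1}^{j+1}\mu_l+o(1),\qquad\text{where}\quad\nu N=\frac K{4\Theta}.\tag{18}$$

This preserves $|\hat\zeta_i|\le K/2$.

It remains to compute the proposal. The secant has $|s_t|\ge\delta$ and $|s_{q'}|\le\chi^2D\le\chi\delta$. The nonzero components of $y$ are $y_t=\chi^2s_t$, $y_q=\chi s_t$ and $y_{q'}=\chi^2s_{q'}$. Consequently $a_j\le\chi^2$ and $b_j\ge1$. Since $\|s_j\|$ is bounded independently of $Q$, we can make $\omega_j$ as small as we like.

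For $x^1$ and $x^2$ we then have $p_j^i\le\chi^2+2\omega_j/\delta^2\le1/D$, so (8) divides their entry by $d_{j+1}$. For $v_i'$, the secant components vanish and the entry stays $1$. For $v_i$, the component of $y$ vanishes and the squared component of $s$ is at most $K^2/Q$. So its entry falls by a relative amount at most $K^2/(Q\varepsilon_{\min})$. This completes the induction.

**Step 2: the displacement.** By (17), until $\mu$ reaches zero it falls in iteration $j$ by at least $1/N$ and at most $4D/(ND_j)$. Hence $\mu_N=0$.

The first $\sqrt N$ iterations lower $\mu$ by $o(1)$, and $D/D_j\le C$ for $j\ge\sqrt N$. So $\mu_j\ge1/2$ for $j\le cN$. By (18), every oscillator enters iteration $N$ with

$$(\hat\zeta_i,\hat\eta_i)=(Z,0)+o(1),\qquad Z=\nu\sum_{j=1}^N\mu_j,\qquad c\sqrt D\le Z\le\frac K{4\Theta}.$$

**Step 3: iterations $j\ge N$.** Ignore for the moment the inequality containing $\bar v$. Then $t'$ and $\mu$ stay zero, and the oscillators evolve freely.

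The curvature of $f$ in $t$ is $\kappa$ for $t\le0$. As in (12), iteration $N$ backtracks exactly $\ell$ times. The additional contribution of $q'$ is negligible in the rejected trials and satisfies the test in the accepted one. Afterwards $t$ is constant and there is no backtracking.

The entries of $v_i$ and $v_i'$ are now $\tau^\ell(1+O(1/Q))$. Since $b_j\le4$ and $\tau^\ell/\Theta\to\infty$, rule (8) divides each of them by $d_{j+1}$ in every remaining iteration. Up to $O(1/Q)$, these oscillators therefore share the scalar metric $m_j=\tau^\ell D/D_j\ge\tau^\ell/\Theta$.

By (5), the modulus of $\hat\zeta_i+\mathrm i\hat\eta_i/m_j$ grows by at most the factor $\Theta$. Hence $|\bar v|\le\Theta(Z+o(1))<K$ in every trial. The ignored inequality is thus strictly satisfied, so it affects neither the iterates nor the residuals.

Apply Corollary 3.4 from iteration $N$, with amplitude $Z$. The error in the starting state changes each $\hat\eta_i$ by $o(\tau^\ell)$. For fixed $k$, the error in the entries changes it by $O(1/Q)$, uniformly in the slope. Therefore

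$$r_{j+1}\ge c\,\theta\,\tau^\ell Z\ge\frac{cD^{3/2}}{\sqrt k}\qquad(N+1/\theta\le j\le k).$$

Inequality (11) covers the remaining $j$. Since $D\asymp(\log k)^\rho$ and $\mathrm{dist}_0\le3$, the theorem follows. ∎
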